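# Causality and undo in hierarchies of multigraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal structure of sesqui-pushout rewriting with propagation is determined for hierarchies of finite sets or multigraphs. Updates may add, merge, clone and delete. Forward propagation may be controlled, backward propagation is canonical, and the log addresses elements by persistent names. The orders in which a log can be replayed are described exactly by a partial order and a contact network, both computable in polynomial time even though the hierarchy can grow exponentially. The sets of orders so obtained are precisely the non-empty sets satisfying a convexity condition. Deciding whether an update can be undone, by commuting it to the end of the log, is shown to be PSPACE-complete, already for multi-sets and one fixed rule, and exponentially many commutations can be necessary. The problem is polynomial when no merge is propagated and, more generally, under any fixed bound on the number of redundant identifications made by propagation.

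## 1. Introduction

We develop a theory of causality for the hierarchies of Harmer and Oshurko [1]. These are commuting acyclic diagrams of graphs in which a sesqui-pushout (SqPO) rewrite of one graph is propagated to the others. Their paper closes by asking which data structures an *audit trail* of such updates needs, so that one can tell whether an update can be undone. They identify propagation as the obstacle and call for a major generalization of the theory of causality.

We answer this question for hierarchies of finite sets and multigraphs. A *trail* is a log whose updates address elements by persistent names. Forward propagation may be controlled. Backward propagation is canonical, its controlled form being logged as several updates. A *replay* is an order in which the whole log can be executed, and a *switch* passes between two replays by exchanging adjacent updates. An update can be *undone* if switches bring it to the end of the log, where it can be dropped without disturbing any other. We prove the following.

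1. The replays of a trail are exactly the linear extensions of a partial order that pass certain connectivity tests in a graph whose edges are labelled by updates. This *causal network* can be computed in polynomial time (Theorem 1 and Proposition 1).
2. A non-empty set of orders is the set of replays of some trail iff it is *convex*. Every such set already arises from merges in a multi-set (Theorem 2).
3. Undo is PSPACE-complete, as is the equivalence of replays under switches. This holds for one fixed rule on multi-sets, and also for the traditional notion of switch that ignores names (Theorem 3).
4. For trails of size $N$ in which propagation makes $k$ redundant identifications, both problems, with names, can be solved in time $N^{O(k+1)}$. We have $k=0$ whenever no merge is propagated, however much is cloned or deleted (Theorem 4).

### Graph databases

The source of the difficulty is visible in a database with a schema. Suppose that two updates each merge a record of type $t$ with a record of type $t'$. Whichever comes first merges $t$ with $t'$, and the propagation of the other is redundant. An update that needs $t=t'$ must therefore *follow one of* them. Conversely, an update that needs two records to be distinct must *precede one of* the merges that together identify them.

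Constraints of the second kind come from the injectivity of instances. Those of the first kind require merging elements that are already equal, which an injective instance cannot do but its propagation can. Either kind alone is tractable. Together they express computation in polynomial space.

### Related work

Harmer and Oshurko [2] subsequently built an audit trail from reversible rewrites [4] and their compositions, which supports rolling back to an earlier point and moving between versions. Behr, Harmer and Krivine [5] compose arbitrary SqPO rules. These works address the reversal and composition of rewrites, whereas we address their reordering. Independence of two SqPO rewrites goes back to [3], and undo by commutation to Prakash and Knister [9]; see also [10].

For linear rules, the reorderings of a derivation are captured by a partial order [6]. Baldan, Corradini and Gadducci [7] characterize the causal structures of rewriting with fusions, without cloning and with non-injective matches. Our first kind of constraint is their basic example, transported to hierarchies. With Castelnovo [8], they study switches of left-linear rules and single out the *well-switching* systems, in which switches are unique.

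Our names resemble the pedigrees of Fiat and Kaplan [11], and our networks are contact circuits in the sense of Shannon [12]. Lemma 6 is the standard greedy argument for antimatroids and AND/OR precedence constraints [13]. Our hardness proof passes from constraint logic [14] through the reconfiguration of satisfying assignments [16]. Its use to exclude canonical representations follows Heijltjes and Houston [15].

## 2. Preliminaries

In this section, we describe rewriting with propagation at the level of elements and then define trails.

### 2.1. Hierarchies

Let $\mathbb G$ be a finite category and $\mathbf C$ the category of functors from $\mathbb G$ to finite sets. The trivial $\mathbb G$ gives sets, and two parallel arrows give multigraphs. A *hierarchy* is a finite directed acyclic graph $H$, viewed as a poset. The *forward sub-graph* of a node $n$ consists of the nodes reachable from $n$, including $n$.

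A *state* is a functor $X:H\to\mathbf C$, or equivalently a functor from $\mathbb D=H\times\mathbb G$ to finite sets. We write $X_n$ for its object at $n$. Each element $x$ of $X$ has a *sort*, which is an object of $\mathbb D$. If $f$ is an arrow out of this sort, we call $f\cdot x$ a *face* of $x$. Thus the faces of an edge are the edge itself, its endpoints and the types of all of these. A *multi-set* is a state $G\to T$, in sets, of the hierarchy with one edge.

### 2.2. Rewriting with propagation

A rule has an *origin* $n\in H$ and a *pattern* $A$, which is a state. An *instance* of the rule in $X$ is an arrow $m:A\to X$ that is injective at $n$.

**Definition.** An *expansive* rule is an arrow $r:A\to B$ of states. Its result $X^+$ is the pushout of $m$ and $r$, i.e. the quotient of $X+B$ that identifies each $m(a)$ with $r(a)$. The rule *propagates no merge* if $r$ is injective at every node other than $n$.

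This includes the controlled forward propagation of [1]. Given $L\to L^+$ with composable factorizations $L\to L_i\to L^+$, put $A_n=L$, $A_i=L_i$ and $B_i=L^+$ on the forward sub-graph of $n$, and leave $A$ and $B$ empty elsewhere. If the arrows between the $L_i$ do not commute, first replace each $L_i$ by its image in $X_i\times L^+$, which does not change the result.

**Definition.** A *restrictive* rule is an arrow $r:L^-\to L$ of $\mathbf C$. Its pattern is $L$ throughout the forward sub-graph of $n$ and is empty elsewhere, so an instance is just a mono $L\to X_n$. Its result $X^-$ is obtained by taking the final pullback complement at $n$ and pulling it back to every node with a path to $n$.

This is the canonical backward propagation of [1]. A controlled backward propagation produces a sub-state of $X^-$, and we log it as a canonical one followed by deletions. Spans and clean-up phases are likewise logged as several updates.

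We need an explicit form of $X^-$. Call $l\in L$, and also $m(l)$, *critical* if some face of $l$ in $L$ does not have exactly one preimage under $r$. The *profile* of $x\in X$ is the partial function $\pi$ such that $\pi(f)=l$ whenever $f\cdot x=m(l)$ with $l$ critical. A *choice* over $\pi$ is a partial function $\kappa$ into $L^-$, with the same domain as $\pi$, such that $r\circ\kappa=\pi$ and $\kappa(f'\circ f)=f'\cdot\kappa(f)$ whenever both sides are defined. Then

$$X^-=\{(x,\kappa)\mid \kappa\text{ is a choice over the profile of }x\},\qquad f\cdot(x,\kappa)=(f\cdot x,\ \kappa(-\circ f)).\tag{1}$$

Indeed, the pullback complement is given by the right adjoint to pullback along $m$ [18]. An element over $x\in X_n$ is therefore a compatible family of preimages of the matched faces of $x$. The non-critical elements are closed under faces and have unique preimages, so they can be omitted from the family. Pulling back gives (1) at the nodes with a path to $n$, and at all other nodes the profiles are empty.

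### 2.3. Audit trails

Fix an initial state $X^0$ and a finite set $E$ of *updates*, each with a rule. We index the components of a rule by its update.

**Definition.** A *name* is a pair $\nu=(o,\sigma)$. Here $o$ is an element of the disjoint union of $X^0$ and the $B_e$. For each restrictive update $c$, $\sigma(c)$ is a partial function from arrows out of the sort of $o$ to $L_c^-$. The name *mentions* $e$ if $o\in B_e$, and mentions $c$ if $\sigma(c)\neq\emptyset$. Its faces are $f\cdot\nu=(f\cdot o,\ c\mapsto\sigma(c)(-\circ f))$.

A name thus records where an element came from and which copy was taken at each cloning. It is interpreted along a sequence of rewrites as follows.

- It is *born* when $o$ appears, provided that no restrictive update it mentions has been executed. Its *value* is then the element that $o$ determines.
- An expansive update carries its value along $X\to X^+$.
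- A restrictive update $c$ changes its value $x$ to $(x,\sigma(c))$ if this is an element of $X^-$. Otherwise the name *dies* and has no value from then on.

A name is *valid* when it has a value and all the updates it mentions have been executed.

**Definition.** An *addressing* of $e$ assigns to each $a\in A_e$ a non-empty set $N_e(a)$ of names of the same sort, such that $f\cdot N_e(a)\subseteq N_e(f\cdot a)$. We say that $e$ *uses* these names. The update is *executable* when they are all valid, those in $N_e(a)$ have a common value $m_e(a)$, and $m_e$ is injective at the origin. It is then executed with instance $m_e$.

Typically, one names each matched element once and closes under faces. A type then receives several names when the rule requires several elements to share it.

**Definition.** Given addressings of all the updates, a *run* is a sequence of distinct updates that are executable in turn from $X^0$. A *replay* is a run containing all of $E$. A *trail* consists of the above data together with one replay $\tau$. We write $\mathrm{past}_w(e)$ for the set of updates before $e$ in an order $w$.

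The size of a trail counts $\mathbb D$, $X^0$, the rules and the names used. Later states can be exponentially larger, since cloning a type and merging its two copies doubles the number of its instances.

The *truncation* of a name at a moment of a run is obtained by erasing $\sigma(c)$ for every $c$ not yet executed. If $\rho$ assigns non-empty partial functions to a set $|\rho|$ of restrictive updates not mentioned by $\mu$, we write $\mu+\rho$ for the name $\mu$ extended by them. The following facts are immediate from (1), by induction along a run.

- **(N1)** If $\nu$ has value $x$, then $f\cdot\nu$ has value $f\cdot x$. Faces of valid names are valid.
- **(N2)** A name has a value iff its truncation is valid, and their values then agree. Every element is the value of a valid name.
- **(N3)** A valid name dies at $c$ iff one of its faces has a critical value.
- **(N4)** Suppose that $\mu+\rho$ is valid at some moment and that $d$ is the first update of $|\rho|\neq\emptyset$ in the run. Then $\mu$ and $\mu+\rho$ have the same value until just before $d$, and $\mu$ dies at $d$.

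For (N4), note that $\rho(d)$ is a non-empty choice, so the profile at $d$ is non-empty. By (N1), $m_e$ is an arrow of states. By (N2), every sequence of rewrites can be logged as a trail.

## 3. The causal network of a trail

Throughout this section, we fix a trail with replay $\tau$.

### 3.1. Contacts and wires

For each expansive $e$ and each $a\in A_e$, select a name $\mu_{e,a}\in N_e(a)$ and put $\beta_{e,a}=(r_e(a),\emptyset)$.

**Definition.** We form an undirected multigraph on the set of all names. For each pair $(e,a)$, it has a *contact*, labelled $e$, between $\mu_{e,a}$ and $\beta_{e,a}$. For each non-empty $\rho$, it also has a *wire* between $\mu_{e,a}+\rho$ and $\beta_{e,a}+\rho$. For $S\subseteq E$, we write $\nu\sim_S\nu'$ if $\nu$ and $\nu'$ are joined by a path of wires and of contacts labelled in $S$.

A contact records an identification, and a wire records a copy of that identification made by later cloning. The wire above is *sound* in a run if no update of $|\rho|$ is executed unless $e$ has been executed first.

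**Lemma 1.** *Let $\nu$ be valid at a moment of a run, and let $S$ be the set of updates executed so far.*

*(a) If $\nu'$ is valid with the same value, then $\nu'\sim_S\nu$.*

*(b) The converse holds if all wires in the $\sim_E$-class of $\nu$ are sound in the run.*

*(c) In a replay, all those wires are sound, and every name in that class is valid at some moment.*

*Proof.* (a) We show by induction that there is such a path whose vertices are all valid with the given value. Initially, distinct valid names have distinct values. An expansive $e$ makes the names $(b,\emptyset)$ valid, for $b\in B_e$, and its contacts generate the identifications of the pushout. After a restrictive $c$, the valid names of $(x,\kappa)$ are the previously valid names of $x$ with $\sigma(c)$ set to $\kappa$. If $\kappa$ is empty, paths are unchanged. Otherwise, this operation sends both contacts and wires to wires.

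(b) Consider a contact or a sound wire arising from an executed update $e$. Its ends have the same value just after $e$, make the same choices afterwards and mention the same unexecuted updates. They are therefore both invalid, or both valid with the same value. If $e$ has not been executed, both ends of a sound wire are invalid. We conclude by following the path.

(c) Consider a wire with an end that is valid at some moment. If this end is $\beta_{e,a}+\rho$, the wire is sound by the definition of birth. If it is $\mu_{e,a}+\rho$, then $\mu_{e,a}$ dies at the first update of $|\rho|$, by (N4). Since $\mu_{e,a}$ is valid when $e$ is executed, the wire is again sound. In either case, the other end is valid at the same moment, as in (b). Both ends of a contact are valid just after its label. We conclude by induction along paths from $\nu$. ∎

### 3.2. Precedence

The next lemma shows that every merge contributing to an element precedes the cloning or deletion of that element.

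**Lemma 2.** *Let $l$ be critical for a restrictive update $c$. In every replay, the names that are valid with value $m_c(l)$ just before $c$ form an entire $\sim_E$-class.*

*Proof.* By Lemma 1, they form a $\sim_S$-class $Z$, where $S$ is the past of $c$. By (N3), they all die at $c$. Consider a contact labelled $e\notin S$. Its end $\mu_{e,a}$ is valid at a moment after $c$, and its end $\beta_{e,a}$ is born after $c$. Neither lies in $Z$. ∎

This class contains $N_c(l)$, so it does not depend on the replay. We say that $c$ *consumes* its names.

**Definition.** The *precedence* relation $\prec$ is the least transitive relation such that:

- **(P1)** $d\prec e$ if $e$ uses a name that mentions $d$;
- **(P2)** $e\prec c$ if $e\neq c$ and $e$ uses a name that $c$ consumes.

Every replay extends $\prec$, which is therefore a strict partial order. Call a name *good* if it is valid at some moment of $\tau$. Names used by updates are good. Good names are closed under faces and, by Lemma 1(c), under $\sim_E$.

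**Lemma 3.** *(a) If $c$ consumes a name that mentions $d$, then $d\prec c$.*

*(b) If $e$ uses $\mu$ and $\mu+\rho$ is good, then $e\preceq d$ for all $d\in|\rho|$.*

*Proof.* (a) Call a name *settled* if every update it mentions is $\prec c$. The names in $N_c(l)$ are settled by (P1). We show that this property passes along the edges of their class. A contact in the class has a label $e\prec c$, by (P2), so both of its ends are settled, by (P1).

Now consider a wire in the class, between $\mu_{e,a}+\rho$ and $\beta_{e,a}+\rho$, and let $d$ be the first update of $|\rho|$ in $\tau$. By (N4) and (N3), $d$ consumes a face of $\mu_{e,a}$. As $e$ uses this face, $e\prec d$. Besides $|\rho|$, the two ends mention only updates $\preceq e$. Each end is therefore settled iff all members of $|\rho|$ are $\prec c$.

(b) The name $\mu$ is valid at some moment of $\tau$ and, if $\rho$ is non-empty, dies at the first update of $|\rho|$. Everything it mentions therefore comes before $|\rho|$. We argue by induction on the position of $d\in|\rho|$ in $\tau$.

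Just before $d$, the truncation of $\mu+\rho$ is $\mu+\rho'$, where $\rho'$ is the part of $\rho$ before $d$. Since $\rho(d)$ is a non-empty choice, $d$ consumes some face $f\cdot(\mu+\rho')$. If this face mentions some $d'\in|\rho'|$, then $e\preceq d'\prec d$ by induction and (a). Otherwise the face is $f\cdot\mu$, which $e$ uses, and $e\preceq d$ by (P2). ∎

We can now show that respecting $\prec$ is enough to keep names alive.

**Lemma 4.** *Let $u$ be a run that is a prefix of a linear extension of $\prec$.*

*(a) Every wire between good names is sound in $u$.*

*(b) Let $\nu$ be a good name that mentions only updates of $u$, and suppose that no update of $u$ consumes a face of $\nu$. Then $\nu$ is valid after $u$.*

*Proof.* Part (a) follows from Lemma 3(b). For (b), write $\nu=(o,\sigma)$. Suppose that $o\in B_e$ and $\sigma(c)\neq\emptyset$. In $\tau$, the update $c$ consumes a face of a truncation of $\nu$, and this face mentions $e$. Thus $e\prec c$ by Lemma 3(a). It follows that $\nu$ is born in $u$.

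Suppose now that $\nu$ has value $x$ just before a restrictive update $c$ of $u$. The function $\sigma(c)$ is either empty or a choice in $\tau$, so it satisfies the compatibility equations. It therefore suffices to show that the profile of $x$ is $r_c\circ\sigma(c)$. Fix $f$, put $\mu=f\cdot\nu$, and let $\mu_u$ be the truncation of $\mu$ just before $c$ in $u$. It is valid there, with value $f\cdot x$.

*Suppose that $f\cdot x=m_c(l)$ with $l$ critical.* By Lemma 1(a), $\mu_u$ lies in the class of $N_c(l)$. By Lemma 2, it also has value $m_c(l)$ just before $c$ in $\tau$, and dies there. As $c$ does not consume $\mu$, we have $\mu=\mu_u+\rho$ with $\rho$ non-empty. By (N4), $c$ is the first update of $|\rho|$ in $\tau$, and $\mu$ has value $m_c(l)$ just before it. Thus $\nu$ mentions $c$ and, being good, survives $c$ in $\tau$. Hence $r_c(\sigma(c)(f))=l$.

*Suppose conversely that $r_c(\sigma(c)(f))=l$.* Then $\mu$ has value $m_c(l)$ just before $c$ in $\tau$. Write $\mu=\mu_\tau+\rho$, where $\mu_\tau$ is its truncation at that moment. As $c$ consumes $\mu_\tau$, everything that $\mu_\tau$ mentions is $\prec c$.

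Take $\mu'\in N_c(l)$. In $\tau$, the names $\mu'+\rho$ and $\mu$ have the same value just before $c$ and make the same choices from then on. So $\mu'+\rho$ is good, and Lemma 3(b) gives $c\preceq d$ for all $d\in|\rho|$. Since $u$ respects $\prec$, we obtain $\mu_u=\mu_\tau$.

Finally, all contacts in the class of $\mu'$ have labels $\prec c$, by (P2). Hence $\mu_u\sim_S\mu'$ for $S=\mathrm{past}_u(c)$. By (a) and Lemma 1(b), $f\cdot x=m_c(l)$. ∎

### 3.3. The characterization of replays

**Definition.** A set $S\subseteq E$ *passes the tests* of $e$ if, for all $\nu\in N_e(a)$ and $\nu'\in N_e(a')$:

- **(T1)** $\nu\sim_S\nu'$ whenever $a=a'$;
- **(T2)** $\nu\not\sim_S\nu'$ whenever $a$ and $a'$ are distinct elements at the origin of $e$.

**Theorem 1.** *A linear order $w$ of $E$ is a replay iff it extends $\prec$ and, for every $e$, the set $\mathrm{past}_w(e)$ passes the tests of $e$. All replays end with the same valid names, and their final states are isomorphic by an isomorphism that preserves values.*

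*Proof.* Every replay extends $\prec$, and it passes the tests by Lemma 1.

Conversely, let $w$ satisfy the conditions, and suppose that the prefix $u$ before $e$ is a run. The names used by $e$ are good and closed under faces. They mention only updates of $u$, by (P1), and none is consumed in $u$, by (P2). By Lemma 4(b), they are valid after $u$. By Lemmas 1 and 4(a), two of them have the same value iff they are related by $\sim_S$, where $S=\mathrm{past}_w(e)$. The tests thus say that $e$ is executable. By induction, $w$ is a replay.

A name that is valid at the end of $\tau$ has no consumed face, by (N1). It is therefore valid at the end of $w$, by Lemma 4(b). The converse follows by exchanging the roles of $\tau$ and $w$. By (N1), (N2) and Lemma 1, both final states are the quotient of this set of names by $\sim_E$. ∎

Applied to shorter trails, the second statement shows that the state reached by any run depends only on its set of updates. A *version* can therefore be identified with such a set.

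### 3.4. Computing the network

Let $V$ consist of the names used by updates and the names $(b,\emptyset)$ with $b$ in some $B_e$. It is closed under faces and contains the ends of all contacts.

**Definition.** Let $\Gamma$ be the multigraph whose vertices are the $\sim_\emptyset$-classes of names in $V$ and whose edges are the contacts. The *causal network* of the trail consists of $\prec$, $\Gamma$ and the pairs of vertices occurring in the tests of each update.

On $V$, the relation $\sim_S$ is connectivity in $\Gamma$ through contacts labelled in $S$. By Theorem 1, the network determines the replays.

**Proposition 1.** *The causal network can be computed in time polynomial in the size of the trail.*

*Proof.* We follow $\tau$, recording only which names of $V$ have a value and which have equal values. At an expansive $e$, each newly born name $(b,\sigma)$ has the value of $(b,\emptyset)$. These equalities, the old ones and the contacts of $e$ generate the new equalities, because every element involved in an identification of the pushout has a name in $V$.

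At a restrictive $c$, the recorded equalities determine all the profiles we need, since $V$ is closed under faces and contains each $N_c(l)$. This tells us which names die. Two survivors have equal values iff they did before and have the same $\sigma(c)$.

It remains to compute $\sim_\emptyset$ on $V$. A name that mentions no restrictive update lies on no wire. We claim that two other names of $V$ are related by $\sim_\emptyset$ iff they first become valid at the same moment of $\tau$, with the same value.

One direction is Lemma 1(b,c). For the other, that moment directly follows a restrictive update $c$. Lemma 1(a) gives a path between the two names whose contacts have labels before $c$. The first contact on this path, if there were one, would have an end that is valid before $c$ and is joined by wires to the first name. That name would then be valid before $c$, a contradiction.

This gives $\Gamma$ and the tests. Consumption of names in $V$ is connectivity in $\Gamma$, so we also obtain $\prec$. ∎

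The same simulation decides in polynomial time whether any given sequence of addressed updates is a run.

### 3.5. Switches

**Definition.** A *switch* passes from a replay $u\,e\,g\,v$ to a replay $u\,g\,e\,v$. Two replays are *equivalent* if they are connected by switches. An update can be *undone* if it is last in some replay equivalent to $\tau$.

Two instances in the same state are *parallel independent* if neither contains an element that the other rewrite clones or deletes, and the residual of each after the other rewrite is still injective at its origin.

**Proposition 2.** *Let $u\,e\,g\,v$ be a replay. Then $u\,g\,e\,v$ is a replay iff $g$ is executable after $u$ and the instances of $e$ and $g$ there are parallel independent.*

*Proof.* The image of an instance is closed under faces, so it contains a cloned or deleted element iff it contains a critical one. Suppose that both updates are executable after $u$. By (N3), the first condition of independence says that the names of each update survive the other. Their new values then form the residual. Independence thus says exactly that $u\,e\,g$ and $u\,g\,e$ are both runs. In that case, by Theorem 1 and (N2), all names have corresponding values after these two runs, so $v$ can follow either. ∎

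The traditional switch, as in [8], acts on instances rather than names. It applies when the instance of $g$ is the residual of *some* instance that is parallel independent of $e$. To cover it, define a *renaming* to be a change of the addressing of an update that preserves its instance in the current replay. By (N2) and Proposition 2, a traditional switch is a renaming followed by a switch. We say explicitly when renamings are allowed.

### 3.6. Example

Consider a multi-set with elements $x_i$ of type $t$ and $y_i$ of type $t'$, for $i=1,2,3$. Let $e_i$ merge $x_i$ with $y_i$. The updates $e_1$ and $e_2$ propagate canonically, while $e_3$ is strict and so requires its two elements to have the same type. A last update $c$ clones the merged type.

Since $c$ consumes both $t$ and $t'$, we have $e_i\prec c$ for each $i$. In $\Gamma$, the vertices $t$ and $t'$ are joined by one path labelled $e_1$ and another labelled $e_2$, and $e_3$ tests that they are connected. The replays are thus the four orders in which $c$ is last and $e_3$ is not first. They are not the linear extensions of any partial order.

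## 4. Realizing causal structures

In this section, we determine which sets of orders arise from trails. For $e\in E$ and a non-empty $S\subseteq E\setminus\{e\}$, the constraint $\mathrm{after}(e,S)$ says that $e$ follows some member of $S$. The constraint $\mathrm{before}(e,S)$ says that $e$ precedes some member of $S$.

### 4.1. Constraints in multi-sets

We use rules on multi-sets $G\to T$ with origin $G$. Each has a left-hand side $L$ that is a disjoint union of pairs, and a forward factorization $L\to L'\to L^+$. There are three kinds of pair.

- A *strict* pair is merged in $L'$, so its elements must have the same type.
- A *canonical* pair is merged only in $L^+$, so the merge propagates to the types.
- An *inert* pair is left unchanged.

In each case, the two matched elements must be distinct.

**Lemma 5.** *Given a set of constraints and an order $\tau$ satisfying them, we can construct in polynomial time a trail, with rules of this form, whose replays are exactly the orders satisfying the constraints. Every order reached from these by switches and renamings also satisfies them.*

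*Proof.* The initial set $G$ is a disjoint union of *blocks*, and every pair is addressed by two elements of one block.

For $\mathrm{after}(e,S)$, we introduce new types $t,t'$. For each $g\in S\cup\{e\}$, we introduce a block $\{x_g,y_g\}$ with $x_g$ of type $t$ and $y_g$ of type $t'$. We give $g$ a pair on this block, which is canonical if $g\in S$ and strict if $g=e$.

For $\mathrm{before}(e,\{g_1,\dots,g_j\})$, we introduce a block $\{a_0,\dots,a_j\}$ whose elements have distinct new types. We give $g_i$ the canonical pair $(a_{i-1},a_i)$, and we give $e$ the inert pair $(a_0,a_j)$.

Consider an order satisfying the constraints. Different pairs of one update lie in different blocks. The elements of a strict or canonical pair stay distinct until their own update, because the merges within a block form a path. The constraints ensure that strict pairs have equal types and that inert pairs are still distinct. So the order is a replay.

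For the converse, note that all states are quotients of $X^0$. In a replay, each pair is matched within its own block, so different blocks are never merged. This property is preserved by renamings, which do not change instances. It is also preserved by switches, which only lift an instance along, or compose it with, a quotient that respects blocks.

The property implies the constraints. A pair on $\{x_g,y_g\}$ must match both elements. Thus only members of $S$ can identify $t$ with $t'$, and $e$ needs this identification. In a block $\{a_0,\dots,a_j\}$, each $g_i$ reduces the number of elements by one, while $e$ needs two. ∎

### 4.2. Convexity

**Definition.** A set $W$ of linear orders of $E$ is *convex* if it contains every order $w$ with the following property: for each $e\in E$, there are $w',w''\in W$ such that
$$\mathrm{past}_{w'}(e)\subseteq\mathrm{past}_w(e)\subseteq\mathrm{past}_{w''}(e).$$

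**Theorem 2.** *A non-empty set $W$ of linear orders of a finite set is the set of replays of a trail iff it is convex. In that case, the trail can be chosen to consist of merges in a multi-set.*

*Proof.* By Theorem 1, a replay is characterized by three conditions on the past of each $e$: it contains the $\prec$-predecessors of $e$, it satisfies (T1), and it satisfies (T2). The first two pass to supersets and the third passes to subsets. This gives convexity.

Conversely, let $W$ be convex, and let $w$ satisfy every constraint that holds throughout $W$. Fix $e$ and put $P=\mathrm{past}_w(e)$. If $P$ is non-empty, then $w$ violates $\mathrm{before}(e,P)$. So does some $w''\in W$, which means that $P\subseteq\mathrm{past}_{w''}(e)$. If $P$ is empty, any $w''$ will do. In the same way, $\mathrm{after}(e,E\setminus(P\cup\{e\}))$ yields $w'\in W$ with $\mathrm{past}_{w'}(e)\subseteq P$. Hence $w\in W$. So $W$ is defined by constraints, and Lemma 5 applies. ∎

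Cloning, deletion, edges and deeper hierarchies therefore produce no set of replays beyond those produced by merges propagating along a single arrow.

## 5. Undoing updates

### 5.1. The general case

We use the following result of Hearn and Demaine [14, Theorem 5 and Corollary 6]. An *AND/OR graph* is a cubic graph whose edge weights at each vertex are either $2,1,1$ or $2,2,2$. An orientation is *legal* if every vertex has incoming weight at least $2$. A *move* reverses one edge while preserving legality. It is PSPACE-complete to decide whether moves from a given legal orientation can reverse a given edge, and also whether they can reach another given legal orientation.

**Theorem 3.** *Deciding whether an update of a trail can be undone, and deciding whether two replays are equivalent, are PSPACE-complete, with or without renamings.*

*This remains true for any fixed hierarchy with at least one edge, instantiated in finite sets, when all updates apply one fixed rule. In this setting there is, for each $n\geq1$, a trail with fewer than $18n$ updates in which some update can be undone, but only with at least $2^n$ switches.*

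*Proof.* **Upper bound.** We guess switches one at a time, check them as in Section 3.4 and apply Savitch's theorem. With renamings, we may prune every addressing to one name per element of the pattern, closed under faces. Pruning is itself a renaming and preserves all runs and their instances. It therefore suffices to visit pruned trails, which have polynomial size. A renaming is checked by testing the union of the old and new addressings for executability.

**From formulas to trails.** Let $\varphi$ be a formula in conjunctive normal form, with variables $x_1,\dots,x_q$ and non-tautological clauses $C_1,\dots,C_p$. Our updates are the $2q$ literals together with a *spine* $C_1,\dots,C_p,v_1,\dots,v_q$. We apply Lemma 5 to the following constraints:

- each update of the spine, except the first, follows its predecessor;
- $C_j$ follows one of its literals;
- $v_i$ precedes one of $x_i$ and $\neg x_i$.

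A satisfying assignment $\alpha$ gives a replay $w_\alpha$ consisting of the true literals, then the spine, then the false literals. Literals on the same side of the spine can be permuted freely. A *flip* changes one variable of a satisfying assignment so as to give another satisfying assignment.

Suppose that a flip from $\alpha$ to $\alpha'$ falsifies the literal $\lambda$. Every clause has a literal that is true in both assignments. We can therefore move $\lambda$ rightwards through the spine, and then move $\neg\lambda$ leftwards through it. So $w_\alpha$ and $w_{\alpha'}$ are equivalent.

Conversely, call a literal *early* if it precedes $v_1$. In an order satisfying the constraints, every clause has an early literal and no variable has two. Along a sequence of switches and renamings from $w_\alpha$, we maintain an assignment that starts as $\alpha$ and makes a literal true whenever it becomes early. This assignment makes all early literals true, so it satisfies $\varphi$. It changes by at most one flip per switch. Moreover, if $\lambda$ is last then it is not early, and at most one more flip falsifies it.

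It follows that $w_\alpha$ and $w_{\alpha'}$ are equivalent iff flips lead from $\alpha$ to $\alpha'$. Likewise, $\lambda$ can be undone from $w_\alpha$ iff flips lead from $\alpha$ to an assignment falsifying $\lambda$. Both statements hold with or without renamings.

**Hardness.** Given an AND/OR graph, take one variable per edge, whose two literals say towards which end the edge points. Let $\lambda_1,\lambda_2,\lambda_3$ be the literals pointing towards a vertex, where $\lambda_1$ has weight $2$. For weights $2,2,2$, we take the clause $\lambda_1\vee\lambda_2\vee\lambda_3$, discarding it if it is a tautology. For weights $2,1,1$, we take $\lambda_1\vee\lambda_2$ and $\lambda_1\vee\lambda_3$. Satisfying assignments are then legal orientations and flips are moves, so both problems are PSPACE-hard.

**One rule.** Each literal occurs in at most two clauses. Every update therefore has at most three canonical pairs, two strict pairs and one inert pair. We pad to exactly these numbers, using new blocks of two elements with a common new type. All updates then apply the same rule. For an arbitrary hierarchy with an edge, we place $G$ at its source, $T$ at all other nodes reachable from there, and the empty set elsewhere.

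**Long sequences.** We use a doubling construction in the manner of [17]. For $1\le i\le n$, take variables $a_i,b_i,c_i,d_i$ and the clauses
$$a_i\vee\neg b_i,\qquad b_i\vee\neg c_i,\qquad c_i\vee\neg d_i.$$
These four variables are then determined by the number $h_i\in\{0,\dots,4\}$ of them that are true, and a flip changes one $h_i$ by one. For $i<n$, add
$$a_{i+1}\vee\neg a_i,\qquad \neg b_{i+1}\vee c_{i+1}\vee d_i,\qquad \neg d_{i+1}\vee\neg a_i.$$
These say that $h_i=0$ if $h_{i+1}\in\{0,4\}$, and that $h_i=4$ if $h_{i+1}=2$. Each literal again occurs at most twice, and the trail has $18n-3$ updates. We start with every $h_i=0$ and ask to undo $\neg d_n$, i.e. to reach $h_n=4$.

This is possible. Inductively, if $i=n$ or $h_{i+1}$ is odd, we can take $h_i$ from $0$ to $4$, or back, with all lower levels at $0$ before and after. To do so, set $h_i=1$, take $h_{i-1}$ to $4$, raise $h_i$ to $3$, take $h_{i-1}$ back to $0$, and set $h_i=4$.

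On the other hand, every passage of $h_{i+1}$ between $0$ and $4$ contains two disjoint such passages of $h_i$. We therefore need at least $2^{n+1}$ flips, and so at least $2^{n+1}-1\geq 2^n$ switches. ∎

For linear rules, equivalent derivations are recognized by isomorphism of their processes [6]. Theorem 3 excludes an efficient analogue for hierarchies, unless NP = PSPACE. Indeed, suppose that we could assign a finite structure to each replay in polynomial time, so that two replays are equivalent iff their structures are isomorphic. Equivalence would then be in NP.

The hardness does not rely on the ambiguous switches that are ruled out in [8]. In multigraphs, we can attach a loop to each of the twelve nodes of the rule and provide a new loop, of a new type, for each use. The replays are unchanged. Edges are never merged and an instance is determined by its loops, so every traditional switch is unique.

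Nor does undo become easy if we allow a jump to an arbitrary replay: deciding whether *some* replay ends with a given update is NP-complete, for unrestricted rules. Membership follows from Section 3.4. For hardness, add a new variable $z$ to every clause of a formula $\psi$, and apply the construction above to an assignment making $z$ true. Some replay ends with $z$ iff $\psi$ is satisfiable.

### 5.2. Bounded redundancy

We now isolate the quantity responsible for this complexity. We write $|X|$ for the total number of elements of a state.

**Definition.** The *redundancy* of an expansive rewrite is $|X^+|-(|X|+|B|-|A|)$. The redundancy of a trail is the sum of the redundancies of its expansive rewrites along $\tau$.

The redundancy of a rewrite is the cycle rank of the bipartite multigraph on $X+B$ with an edge from $m(a)$ to $r(a)$ for each $a\in A$. If the identifications are made one at a time, it counts those that were already implied. There are no cycles at a node where $m$ or $r$ is injective. In particular, a trail that propagates no merge has redundancy $0$.

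The redundancy of a trail is the cycle rank of $\Gamma$. To see this, insert the contacts in the order $\tau$. Just before $e$, the vertices $(b,\emptyset)$ with $b\in B_e$ are isolated. By Lemma 1, $\mu_{e,a}$ and $\mu_{e,a'}$ are connected iff $m_e(a)=m_e(a')$. The contacts of $e$ therefore raise the cycle rank by the redundancy of $e$.

A *guard* for $e$ is a family of subsets of $E\setminus\{e\}$. It is *hereditary* if it is closed under subsets. Given guards for all updates, an order is *admitted* if the past of each update lies in its guard.

**Lemma 6.** *For hereditary guards, any two admitted orders are connected, through admitted orders, by at most $|E|^2/2$ adjacent transpositions. With polynomially many evaluations of guards, we can decide whether there is an admitted order, and whether there is one ending with a given update.*

*Proof.* Call $e$ *free* if its guard contains $E\setminus\{e\}$. The last update of an admitted order is free. Moving a free update rightwards keeps an order admitted, since all other pasts can only shrink. Any free update can thus be placed last and removed from consideration. Both statements follow by induction on $|E|$. ∎

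**Theorem 4.** *For trails of size $N$ and redundancy $k$, undo and equivalence without renamings can be decided in time $N^{O(k+1)}$.*

*If $k=0$, and in particular if no merge is propagated, any two replays are connected by at most $|E|^2/2$ switches. An update can then be undone iff moving it directly to the end of $\tau$ gives a replay.*

*Proof.* A spanning forest $F$ of $\Gamma$ omits $k$ contacts, so there are at most $N^k$ such forests. Let $W_F$ be the set of replays in which every test (T1) succeeds using only contacts of $F$.

Paths in $F$ are unique. A test (T1) of $g$ therefore succeeds in $F$ iff every label on a certain path precedes $g$. If $g$ is one of these labels, then $W_F$ is empty and we discard $F$. Otherwise, each requirement that $e$ precede $g$, whether it comes from such a path or from $\prec$, is the hereditary condition $g\notin\mathrm{past}(e)$. The tests (T2), evaluated in $\Gamma$, are hereditary too. By Theorem 1, $W_F$ is defined by hereditary guards $\mathcal G^F_e$. By Lemma 6, it is connected by switches.

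Every replay $w$ lies in some $W_F$. Indeed, let $F(w)$ be obtained by inserting the contacts in the order $w$ and skipping those that close a cycle. At every moment of $w$, the executed contacts of $F(w)$ connect the same vertices as those of $\Gamma$.

Say that $F$ and $F'$ are *linked* if a switch leads from a member of $W_F$ to a member of $W_{F'}$. To decide this, we try each pair $e,g$ and treat it as a single item. The guard of this item consists of the sets $S$ such that
$$S\in\mathcal G^F_e,\qquad S\cup\{e\}\in\mathcal G^F_g,\qquad S\in\mathcal G^{F'}_g,\qquad S\cup\{g\}\in\mathcal G^{F'}_e.$$
Every other update receives the intersection of its two guards, with the new item standing for both $e$ and $g$. All these guards are hereditary, so Lemma 6 decides linkage in polynomial time.

Since each $W_F$ is connected, two replays $w,w'$ are equivalent iff a chain of links joins $F(w)$ to $F(w')$. An update $e$ can be undone iff such a chain joins $F(\tau)$ to some $F$ for which $W_F$ contains an order ending with $e$. Both conditions can be checked in the stated time.

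If $k=0$, the only spanning forest is $\Gamma$ itself, and $W_\Gamma$ contains every replay. The remaining claims follow from Lemma 6 and its proof. ∎

The dependence of the exponent on $k$ cannot be removed, unless FPT = W[2].

**Proposition 3.** *Undo without renamings, parameterized by redundancy, is W[2]-hard, even for merges in a multi-set.*

*Proof.* We first extend Lemma 5 to the constraint that at most one of $g_1,\dots,g_j$ follows $e$, where $j\geq2$. Arrange new types $t_1,\dots,t_j$ in a cycle. For each $i$, give $g_i$ a canonical pair and $e$ a strict pair, each on new instances of $t_i$ and $t_{i+1}$. Then $e$ needs all the $t_i$ to be identified, which holds iff at most one $g_i$ is missing from its past. This construction has redundancy $1$, whereas the construction for $\mathrm{before}$ has redundancy $0$.

It is W[2]-hard, with parameter $k$, to decide whether a family of subsets of a set $U$ has a hitting set of size at most $k$ [19]. We may assume $|U|\geq2$. Take updates $p,h,z$ and $y_{i,x}$, for $1\le i\le k$ and $x\in U$, subject to these constraints:

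- for each $i$, at most one $y_{i,x}$ follows $p$;
- at most one of $h$ and $z$ follows $p$;
- for each set $C$ of the family, $p$ precedes $h$ or some $y_{i,x}$ with $x\in C$.

The redundancy is $k+1$. We start from any order ending with $p\,h$. Given a hitting set $\{x_1,\dots,x_k\}$, we move each $y_{i,x_i}$ after $p$, then $h$ before $p$, then $z$ to the end. Conversely, if $z$ is last, then $h$ precedes $p$, and the $y_{i,x}$ that follow $p$ give a hitting set of size at most $k$. ∎

## 6. Conclusions

For trails of finite sets or multigraphs, the data structure sought in [1] is a partial order together with a contact network. It can be extracted from the log in polynomial time, without constructing the intermediate states, and it determines every possible replay. The causal structures it has to represent are exactly the convex ones. Deciding undo from it is PSPACE-complete, and polynomial under any fixed bound on the redundant identifications that forward propagation makes.

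Our lower bounds use only sets, so they also apply to the simple graphs of [1]. Theorem 1, however, does not hold for simple graphs as stated. There, an update that adds an edge already present and an update that deletes that edge can be executed in either order, with different results. A corresponding theory would have to account for this implicit merging of parallel edges.

We also leave open whether Theorem 4 has an analogue when renamings are allowed, and how to extend causal networks to record conflicts between different branches of a history.
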